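# Safe Policy Improvement from Adaptively Collected Data: the Optimal Count Threshold for Baseline Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline bootstrapping trusts a state-action pair once it has been sampled $N_\wedge$ times. We determine how large $N_\wedge$ must be when the data are collected adaptively. With $H=1/(1-\gamma)$, a threshold of order

$$\frac{HV_{max}^2}{\zeta^2}\Big(|\mathcal X|+|\mathcal A|+\log\frac1\delta\Big)$$

lets an efficient algorithm return policies that are $\zeta$-safe and $\zeta$-optimal in the relaxed class $\Pi_{\le b}$, simultaneously over any number of deployments. The episodes need only follow the baseline during the first $N_\wedge$ visits to each state, and safety holds even without this condition. The original guarantee has $H^2$ in place of $H$ and covers the smaller class $\Pi_b$. Our threshold is optimal up to an absolute constant among all algorithms when $|\mathcal A|\le|\mathcal X|$, and among algorithms with output in $\Pi_{\le b}$ otherwise. The term $|\mathcal X|$ is the price of adaptivity: it becomes logarithmic when the trusted pairs are fixed in advance.

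## 1. Introduction

In batch Reinforcement Learning (RL), a policy is trained on logged experience and then runs for a long time without correction. Its own logs are usually added to the dataset for the next update. In this *growing batch* setting (Lange et al., 2012), what gets sampled later depends on what was observed earlier.

Safe policy improvement (SPI) asks that the trained policy be, with high probability, almost as good as a known baseline. SPI with Baseline Bootstrapping (SPIBB) seeks this by copying the baseline on rarely sampled state-action pairs. We start from the manuscript (Anonymous), an early version of (Laroche et al., 2019), which we call the source paper. Its main result, Theorems 4 and 5 there, states that SPIBB is nearly optimal in a class $\Pi_b$ containing the baseline, and hence safe. It has no guarantee for the larger class $\Pi_{\le b}$, which gives its best empirical results. Later work sharpened the bound for data generated by the baseline. We treat adaptively collected data and the larger class, and find the optimal threshold.

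Section 2 fixes the notation and the data model.

Section 3 shows that the original algorithm can be unsafe when the data do not come from the baseline. It then introduces an algorithm that estimates the return between visits to well-sampled states, states its near optimality and safety, and compares it with earlier work.

Section 4 gives matching lower bounds. They hold even when the learner knows the program that collected the data.

Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. The MDP framework

The environment is an unknown Markov Decision Process (MDP) $M^*$ with finite state set $\mathcal X$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, bounded stochastic rewards, and discount factor $\gamma\in(0,1)$. A transition may end the episode. We write $H=1/(1-\gamma)$.

The value function of a stationary policy $\pi$ is $V^\pi$, and its performance is $\rho(\pi)=V^\pi(x_0)$. The constant $V_{max}$ bounds the absolute discounted return of every possible trajectory from every state. The baseline $\pi_b$ is known.

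### 2.2. Baseline bootstrapping

We abbreviate the count threshold $N_\wedge$ to $N$. The bootstrapped set $\mathfrak B$ consists of the pairs that occur fewer than $N$ times in the dataset. For a set $K$ of trusted pairs, let

$$\Pi_b(K)=\{\pi:\ \pi(a|x)=\pi_b(a|x)\ \ \forall (x,a)\notin K\},$$

$$\Pi_{\le b}(K)=\{\pi:\ \pi(a|x)\le\pi_b(a|x)\ \ \forall (x,a)\notin K\}.$$

We omit $K$ when it is the complement of $\mathfrak B$. Both classes grow with $K$, and $\pi_b\in\Pi_b(K)\subseteq\Pi_{\le b}(K)$.

The algorithms $\Pi_b$-SPIBB and $\Pi_{\le b}$-SPIBB maximise performance over these classes in the maximum likelihood MDP. The source paper states that, with probability $1-\delta$, the output of $\Pi_b$-SPIBB is within

$$\zeta=2HV_{max}\sqrt{\frac2N\log\frac{|\mathcal X||\mathcal A|2^{|\mathcal X|}}{\delta}}\tag{1}$$

of the best policy in $\Pi_b$. It places no condition on the policy that collected the data.

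### 2.3. Adaptive data collection

At each step, in state $x$, a *proposal* $b\sim\pi_b(\cdot|x)$ is drawn afresh. The *behaviour* then chooses the action $a$ as an arbitrary randomised function of $b$ and of the whole past. It *overrides* the proposal if $a\ne b$. It may cut an episode after any transition and may start episodes anywhere. The dataset $\mathcal D_n$ holds the first $n$ records $(x,b,a,r,x')$ and the episode boundaries.

Logging proposals is no restriction. At steps where control was handed to the baseline, $b=a$. At all other steps the learner can draw $b$ afterwards.

A behaviour is *cautious* if it never overrides during the first $N$ visits to a state. The baseline is cautious. So is any growing batch scheme that deploys policies from the current $\Pi_{\le b}$, since these equal $\pi_b$ at states with fewer than $N$ visits.

## 3. SPIBB with adaptively collected data

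### 3.1. Methodology

Counts alone do not make a pair trustworthy.

**Proposition 1** (Failure for arbitrary behaviours). *For every $N\ge2$, there are a behaviour and two MDPs with two states and two actions such that:*

1. *In the first MDP, $\Pi_b$-SPIBB and $\Pi_{\le b}$-SPIBB fall $\gamma V_{max}/2$ below the baseline with probability $1/4$.*
2. *In one of the two MDPs, any given algorithm falls at least $\gamma V_{max}/4$ below the best policy in $\Pi_b$ with probability at least $1/8$.*

Thus (1) does not hold for arbitrary behaviours. Lemma 2 of the source paper bounds the model error outside $\mathfrak B$ only, whereas errors inside $\mathfrak B$ also propagate. We therefore use the data to check what happens *after* each well-sampled pair.

Fix a set $S\subseteq\mathcal X$ of *decision states*. Each visit to $S$ starts an *excursion*, which lasts until the next arrival in $S$ or the termination of the episode. The excursion is *interrupted* if, before then, the episode is cut, the dataset ends, or a proposal is overridden outside $S$. In that case we keep only the steps preceding the interruption.

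Consider an excursion $e$ with $\ell$ steps and rewards $r_0,\dots,r_{\ell-1}$. For $V:S\to\mathbb R$, its *target* is

$$Y_e(V)=\sum_{t<\ell}\gamma^tr_t+\begin{cases}\gamma^\ell V(x')&\text{if $e$ arrives at $x'\in S$},\\0&\text{otherwise.}\end{cases}$$

Its *lost weight* is $\gamma^\ell$ if it is interrupted and $0$ otherwise.

Let $x\in S$ have at least $N$ visits, with first proposals $b_1,\dots,b_N$. For $i\le N$, define:

- $e_i(x,a)$, the excursion started by the $i$-th play of $a$ at $x$. If there is no such play, it counts as interrupted with $\ell=0$ and target $0$.
- $e_i(x,*)=e_j(x,b_i)$, where $j$ is the number of indices $i'\le i$ with $b_{i'}=b_i$. These are the baseline's samples at $x$.

Let $\omega_S(x,a)$ and $\omega_S(x,*)$ be the mean lost weights of these lists of $N$ excursions. Given a tolerance $\kappa\ge0$, we call $(S,K)$ *admissible* if:

- every $x\in S$ has at least $N$ visits and $\omega_S(x,*)\le\kappa/H$;
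- every $(x,a)\in K$ has $x\in S$, $(x,a)\notin\mathfrak B$ and $\omega_S(x,a)\le\kappa/H$.

> **Algorithm 1: Construction of an admissible $(S,K)$**
>
> 1. Let $S$ be the set of states with at least $N$ visits.
> 2. While some $x\in S$ has $\omega_S(x,*)>\kappa/H$, remove it from $S$.
> 3. Return $S$ and $K=\{(x,a)\notin\mathfrak B:\ x\in S,\ \omega_S(x,a)\le\kappa/H\}$.

**Proposition 2** (No pair is discarded). *Algorithm 1 returns the whole complement of $\mathfrak B$ as $K$ in each of the following cases:*

1. *The behaviour is cautious and at most $\kappa N/H$ episodes are unfinished.*
2. *The behaviour is arbitrary and $\mathfrak B=\emptyset$.*

For a cautious behaviour, one can therefore take $\kappa=0$ with complete episodes, and $\kappa=H/N$ with a single ongoing trajectory.

### 3.2. Excursion-based SPIBB

A *rule* turns a proposal into an action. The rule $*$ accepts every proposal. The rule $(I,a)$, with $I\subseteq\mathcal A\setminus\{a\}$, accepts proposals in $I$ and otherwise plays $a$. Let $U_K(x)$ consist of $*$ and all rules $(I,a)$ with $(x,a)\in K$.

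For $u=(I,a)$, set $e_i(x,u)=e_i(x,*)$ if $b_i\in I$, and $e_i(x,u)=e_i(x,a)$ otherwise. For any rule $u$, define

$$\widehat T_uV(x)=\frac1N\sum_{i=1}^NY_{e_i(x,u)}(V).$$

> **Algorithm 2: Excursion-based SPIBB**
>
> 1. Take an admissible $(S,K)$, by default that of Algorithm 1.
> 2. Solve $\widehat V(x)=\max_{u\in U_K(x)}\widehat T_u\widehat V(x)$ for $x\in S$.
> 3. Return the policy $\pi^\odot$ that applies a maximising rule to a fresh proposal on $S$ and equals $\pi_b$ elsewhere.

The operator in step 2 is a monotone $\gamma$-contraction. For fixed $a$, the best $I$ contains the actions $a'\ne a$ for which

$$\sum_{i:\,b_i=a'}\big[Y_{e_i(x,*)}(V)-Y_{e_i(x,a)}(V)\big]>0.$$

One sweep of value iteration therefore costs $O(N(|S|+|K|))=O(n)$.

**Theorem 1** (Near $\Pi_{\le b}$-optimality). *For every MDP and every behaviour, the following holds with probability at least $1-\delta$. For all $n$ and all $(S,K)$ admissible for $\mathcal D_n$, the policy $\pi^\odot$ belongs to $\Pi_{\le b}(K)$ and*

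$$V^{\pi^\odot}(x)\ \ge\ \max_{\pi\in\Pi_{\le b}(K)}V^\pi(x)-\zeta\qquad\forall x\in\mathcal X,\tag{2}$$

*where*

$$\zeta=V_{max}\Big(12\sqrt{\frac{HL}{N}}+5\kappa\Big),\qquad L=\log\frac{10\cdot5^{|S|}\binom{|\mathcal X|}{|S|}\,|\mathcal X|^2|\mathcal A|\,2^{|\mathcal A|}}{\delta}.\tag{3}$$

**Theorem 2** (Safe policy improvement). *On the same event, all these policies satisfy $V^{\pi^\odot}(x)\ge V^{\pi_b}(x)-\zeta$ for every $x\in\mathcal X$.*

Since $5^k\binom{|\mathcal X|}{k}\le6^{|\mathcal X|}$, a prescribed loss $\zeta$ is achieved with $\kappa=0$ as soon as

$$N\ \ge\ \frac{144\,HV_{max}^2}{\zeta^2}\Big(2|\mathcal X|+|\mathcal A|+\log\frac{10|\mathcal X|^2|\mathcal A|}{\delta}\Big).\tag{4}$$

For complete episodes from a cautious behaviour, the comparison in (2) is with all of $\Pi_{\le b}$. One event covers every dataset size, so the output can be deployed and retrained indefinitely without increasing $\delta$.

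### 3.3. Limited adaptivity

The same algorithm does better when the data have little influence on which pairs are trusted.

**Theorem 3** (Near optimality under limited adaptivity). *Let $\kappa=0$, and let $\mathfrak F$ be a deterministic family of pairs $(S,K)$, which the algorithm need not know. For every MDP and every behaviour, with probability at least $1-\delta$, inequality (2) holds for all $n$ and all admissible $(S,K)\in\mathfrak F$ with*

$$\zeta=5V_{max}\sqrt{\frac{HL'}N},\qquad L'=\log\frac{|\mathfrak F|\,|\mathcal X||\mathcal A|\,2^{|\mathcal A|}N}{\delta}.\tag{5}$$

*A version of Algorithm 2 with fewer rules has the same guarantee for $\Pi_b(K)$, with $2^{|\mathcal A|}$ replaced by $2$.*

**Corollary 1** (Independent baseline episodes). *Suppose the dataset consists of a fixed number of independent complete episodes of $\pi_b$, and no episode can contain a pair more than $h$ times. Let $N\ge9h\log(2|\mathcal X||\mathcal A|/\delta)$. After a random split of the episodes, Algorithm 2 attains (5) with $|\mathfrak F|=1$, with probability at least $1-2\delta$, against the class defined by the threshold $6N$ on the whole dataset.*

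### 3.4. Discussion

Table 1 compares the thresholds. The earlier ones are reported as stated by their authors.

| Result | Data | Class | Threshold |
|---|---|---|---|
| Source paper | any (but see Proposition 1) | $\Pi_b$ | $H^2(\lvert\mathcal X\rvert+\log\frac{\lvert\mathcal A\rvert}\delta)$ |
| Laroche et al. (2019) | baseline | $\Pi_b$ | $H^2(\lvert\mathcal X\rvert+\log\frac{\lvert\mathcal A\rvert}\delta)$ |
| Wienhöft et al. (2023), Engelen et al. (2026) | baseline | $\Pi_b$ | $H^2\log\frac{\lvert\mathcal X\rvert\lvert\mathcal A\rvert}\delta$ |
| **Theorems 1 and 2** | **adaptive, cautious** | $\Pi_{\le b}$ | $H(\lvert\mathcal X\rvert+\lvert\mathcal A\rvert+\log\frac1\delta)$ |
| **Theorems 1 and 2** | **any** | $\Pi_{\le b}(K)$ | $H(\lvert\mathcal X\rvert+\lvert\mathcal A\rvert+\log\frac1\delta)$ |
| Corollary 1, $h\le H$ | baseline | $\Pi_{\le b}$ | $H(\lvert\mathcal A\rvert+\log\frac{\lvert\mathcal X\rvert N}\delta)$ |
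| Corollary 1, $h\le H$ | baseline | $\Pi_b$ | $H\log\frac{\lvert\mathcal X\rvert\lvert\mathcal A\rvert N}\delta$ |

*Table 1: Count thresholds in units of $V_{max}^2/\zeta^2$, up to absolute constants.*

Wienhöft et al. (2023) state a threshold logarithmic in $|\mathcal X|$. Engelen et al. (2026) combine it with a sharper simulation lemma, which leaves the order $H^2$ unchanged. Neither treats adaptive collection. Both Laroche et al. (2019) and Scholl et al. (2022) leave $\Pi_{\le b}$ without a guarantee.

For adaptively collected data, Madhow et al. (2023) give evaluation bounds and recover minimax learning rates when every pair is well sampled. Jin et al. (2021) give bounds that depend on how well the comparator is covered. Neither provides a count threshold for safety when the baseline visits poorly sampled pairs.

Several of our ingredients come from earlier work:

- Bootstrapped stretches are viewed as temporally extended actions in the proof of Laroche et al. (2019). Sharma et al. (2024) estimate a semi-MDP between decision points from baseline trajectories, and theirs is the closest algorithm.
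- Drawing all samples in advance is the tape model used by Madhow et al. (2023).
- Saving a factor $H$ through variance, and using self-loops in lower bounds, go back to Azar et al. (2013) for generative models.
- We account for variance through exponential utilities (Howard & Matheson, 1972; Chung & Sobel, 1987). Theorem 3 also uses the absorbing-state argument of Agarwal et al. (2020).
- Adaptivity is known to cost a dimension factor in linear regression (Khamaru et al., 2021; Lin et al., 2023). Our lower bound stops sampling at a posterior threshold, an idea from coding with feedback (Burnashev, 1976).

Our guarantees concern Algorithm 2, and not the maximum likelihood version of $\Pi_{\le b}$-SPIBB. The constants exceed those in (1), so the numerical gain requires a long horizon. For a behaviour far from the baseline, Algorithm 1 may discard many pairs. Proposition 1 shows that some restriction is then unavoidable.

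## 4. Lower bounds

Returning $\pi_b$ is always safe. The lower bound therefore concerns near optimality, from which both the source paper and this one derive safety. An algorithm is now any randomised map from datasets to stationary policies. It is told the baseline and the behaviour.

**Theorem 4** (Optimality of the threshold). *There is an absolute constant $c_0>0$ with the following property. Let $|\mathcal X|,|\mathcal A|\ge3$, $\gamma\ge1/2$, $\delta\le1/16$ and $0<\zeta\le V_{max}/363$. Consider all MDPs with these parameters, all baselines, and all cautious behaviours that stop after finitely many complete episodes from $x_0$.*

1. *If, in every such case, an algorithm's output $\pi$ satisfies $\rho(\pi)\ge\max_{\pi'\in\Pi_b}\rho(\pi')-\zeta$ with probability at least $1-\delta$, then*
$$N\ge c_0\frac{HV_{max}^2}{\zeta^2}\Big(|\mathcal X|+\log\frac1\delta\Big).$$
2. *If, in every such case, its output is a $\zeta$-optimal member of $\Pi_{\le b}$ with probability at least $1-\delta$, then*
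$$N\ge c_0\frac{HV_{max}^2}{\zeta^2}\Big(|\mathcal X|+|\mathcal A|+\log\frac1\delta\Big).$$

Part 2 matches (4) up to a constant, and so does part 1 when $|\mathcal A|\le|\mathcal X|$.

The behaviour behind the term $|\mathcal X|$ has no private knowledge of the environment. It samples one action until one hypothesis about its successors becomes plausible, and then explores the successors that this hypothesis favours. The action improves on the baseline if the hypothesis is right, and is harmful otherwise. The data leave both possibilities open.

## 5. Conclusion and future work

We have determined, up to constants, the count threshold for baseline bootstrapping in $\Pi_{\le b}$ under cautious adaptive collection. It is linear in the horizon, the number of states and the number of actions. Algorithm 2 attains it at all deployments simultaneously and remains safe under any behaviour.

We do not know whether the term $|\mathcal A|$ is necessary for algorithms allowed to leave $\Pi_{\le b}$. We also do not know whether the term $|\mathcal X|$ is necessary when all data come from Algorithm 2's own deployments. An empirical evaluation is left for future work.

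## Bibliography

Agarwal, A., Kakade, S., and Yang, L. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Anonymous. Safe policy improvement with baseline bootstrapping. Manuscript (the source paper).

Azar, M. G., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Burnashev, M. Data transmission over a discrete channel with feedback: random transmission time. *Problems of Information Transmission*, 1976.

Chung, K.-J. and Sobel, M. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM Journal on Control and Optimization*, 1987.

Engelen, K., Suilen, M., Simão, T., Jansen, N., Oliehoek, F., and Pérez, G. Safe policy improvement from abstracted observations: reliable offline reinforcement learning at scale. arXiv:2612.34767, 2026.

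Howard, R. and Matheson, J. Risk-sensitive Markov decision processes. *Management Science*, 1972.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

Lange, S., Gabel, T., and Riedmiller, M. Batch reinforcement learning. In *Reinforcement Learning*, 2012.

Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

Madhow, S., Qiao, D., Yin, M., and Wang, Y.-X. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063, 2023.

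Puterman, M. *Markov Decision Processes*. Wiley, 1994.

Scholl, P., Dietrich, F., Otte, C., and Udluft, S. Safe policy improvement approaches and their limitations. arXiv:2208.00724, 2022.

Sharma, A., Benac, L., Parbhoo, S., and Doshi-Velez, F. Decision-point guided safe policy improvement. arXiv:2410.09361, 2024.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wienhöft, P., Suilen, M., Simão, T., Dubslaff, C., Baier, C., and Jansen, N. More for less: safe policy improvement with stronger performance guarantees. *IJCAI*, 2023.

## A. Proofs for the methodology (Section 3.1)

### A.1. Failure for arbitrary behaviours

*Proof of Proposition 1.* The baseline always plays $a_0$. At $x_0$, both actions give reward $0$. Action $a_0$ ends the episode and $a_1$ leads to $y$. At $y$, both actions end the episode. Action $a_1$ gives $-V_{max}$, while $a_0$ gives $V_{max}$ with probability $q$ and $-V_{max}$ otherwise. The two MDPs have $q=1/4$ and $q=3/4$.

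The behaviour samples $(y,a_0)$ once and every other pair at least $N$ times, on a fixed schedule. Consider the dataset in which that single reward is positive. Both SPIBB algorithms then play $a_1$ at $x_0$ and $a_0$ at $y$. For $q=1/4$ this has performance $-\gamma V_{max}/2$, whereas $\rho(\pi_b)=0$.

The same dataset has probability at least $1/4$ in both MDPs. A policy with $\pi(a_1|x_0)\ge1/2$ is at least $\gamma V_{max}/4$ below the best policy of $\Pi_b$ in the first MDP. Any other policy is that far below in the second. On this dataset, an algorithm makes one of the two choices with probability at least $1/2$. □

### A.2. No pair is discarded

*Proof of Proposition 2.* Let $S$ be as in step 1. It contains the state of every pair outside $\mathfrak B$.

In case 1, no override occurs outside $S$. At $x\in S$ the first $N$ proposals were accepted, so $e_i(x,*)$ is the excursion of the $i$-th visit. Each list tested by Algorithm 1 thus consists of $N$ distinct logged excursions. An unfinished episode interrupts at most one of them, so each mean lost weight is at most $\kappa/H$.

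In case 2, $S=\mathcal X$. Every required excursion is present and is complete after one step. □

## B. Proofs for excursion-based SPIBB (Section 3.2)

For a bounded random variable $Y$, write $\mathcal E_\lambda(Y)=\lambda^{-1}\log\mathbb Ee^{\lambda Y}$, with $\mathcal E_0(Y)=\mathbb EY$. This functional is monotone and commutes with adding constants.

We use the following comparison principle. Let $\mathcal T$ be a monotone $\gamma$-contraction in the supremum norm, with fixed point $V^\circ$, and let $\alpha\ge0$. Then

$$\mathcal TW\le W+\alpha\ \Rightarrow\ V^\circ\le W+H\alpha,\qquad\mathcal TW\ge W-\alpha\ \Rightarrow\ V^\circ\ge W-H\alpha.\tag{6}$$

Indeed, $\mathcal T(W+H\alpha)\le W+\alpha+\gamma H\alpha=W+H\alpha$, and iterating gives the first implication. The second is symmetric.

### B.1. Independent excursions

Fix $S$. A *full excursion* from $(x,a)$ plays $a$ at $x$ and then follows $\pi_b$ until it arrives in $S$, if it ever does. Its target is $Y(V)=R+\Gamma V(X)$. Here $R$ is its discounted reward, $X$ its arrival state, and $\Gamma\le\gamma$ the discount at arrival. If it never arrives, we set $\Gamma=0$ and choose $X\in S$ arbitrarily.

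**Lemma 1** (Tapes). *For fixed $S$, the data can be generated together with mutually independent proposals $b_i(x)$ and full excursions $\bar e_i(x,a)$, for $x\in S$, $a\in\mathcal A$ and $i\ge1$, so that:*

1. *$b_i(x)$ is the $i$-th proposal at $x$.*
2. *In every $\mathcal D_n$, $e_i(x,a)$ is an initial segment of $\bar e_i(x,a)$, and equals it unless interrupted.*

*Define $\bar e_i(x,u)$ from these variables as $e_i(x,u)$ was defined from the data. For fixed $x$ and $u$, the $\bar e_i(x,u)$, $i\le N$, are i.i.d. full excursions whose first action is chosen by the rule $u$.*

*Proof.* Draw all the variables in advance. At the $i$-th visit to $x\in S$, propose $b_i(x)$. At the $i$-th play of $a$ at $x$, open $\bar e_i(x,a)$. Read the following rewards, states and proposals from it one at a time, until it ends, a proposal is overridden, or the episode is cut. Discard the remainder. Use fresh randomness for everything else.

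The behaviour depends only on values already read. By the Markov property, each new value has the conditional law prescribed in Section 2.3. This gives claims 1 and 2.

Given the proposals at $x$, the $\bar e_i(x,u)$ are distinct entries of the array, because $a\notin I$ in a rule $(I,a)$. They are therefore conditionally independent. The law of the $i$-th depends only on $b_i(x)$, through the action that $u$ assigns to it. Since the proposals are i.i.d., the last claim follows. □

We write $\bar T_uV(x)=\frac1N\sum_iY_{\bar e_i(x,u)}(V)$.

### B.2. Value function error bounds

**Lemma 2** (Exponential value functions). *Let $\pi$ equal $\pi_b$ outside $S$. Let $\lambda>0$ and $c=\lambda V_{max}^2/2$. There are functions $W^\pm$ on $S$ such that*

$$W^+\le V^\pi+\lambda V_{max}^2,\qquad W^-\ge V^\pi-\lambda V_{max}^2,\tag{7}$$

*and, for a full excursion from any $x\in S$ with first action drawn from $\pi(\cdot|x)$,*

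$$\mathcal E_\lambda(Y(W^+))\le W^+(x),\qquad\mathcal E_{-\lambda}(Y(W^-))\ge W^-(x).\tag{8}$$

*On any full excursion, and on any final segment of one, $\pm Y(W^\pm)\in[-V_{max},V_{max}+c]$.*

*Proof.* Let $G_x$ be the return of $\pi$ from $x$. Put $\psi_x(\theta)=\log\mathbb Ee^{\theta G_x}$ and

$$\varphi_x(\theta)=\mathcal E_\theta(G_x)=\int_0^1\psi_x'(t\theta)\,dt.$$

The derivative $\psi_x''$ is the variance of $G_x$ under a tilted law, so it lies in $[0,V_{max}^2]$. Hence $0\le\varphi_x'\le V_{max}^2/2$. Set $W^+(x)=\varphi_x(\lambda)+c$. Since $\varphi_x(0)=V^\pi(x)$, this satisfies (7). Next,

$$\begin{aligned}W^+(x)&\overset{(a)}=\mathcal E_\lambda\big(R+\Gamma\varphi_X(\Gamma\lambda)+c\big)\\&\overset{(b)}\ge\mathcal E_\lambda\big(R+\Gamma\varphi_X(\lambda)-(1-\Gamma)c+c\big)=\mathcal E_\lambda\big(R+\Gamma W^+(X)\big).\end{aligned}$$

(a) By the strong Markov property, $G_x=R+\Gamma G'$, where $G'$ has the law of $G_X$ given the excursion. Thus $e^{\lambda\Gamma G'}$ has conditional mean $e^{\lambda\Gamma\varphi_X(\Gamma\lambda)}$.

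(b) The derivative bound gives $\varphi_X(\Gamma\lambda)\ge\varphi_X(\lambda)-(1-\Gamma)c$, and $\Gamma\le1$.

The number $\varphi_X(\lambda)$ lies between the infimum and the supremum of the possible returns from $X$. A segment ending at $X$, followed by a trajectory from $X$, is itself a trajectory. Hence $|R+\Gamma\varphi_X(\lambda)|\le V_{max}$, which gives the range of $Y(W^+)$.

For $W^-$, apply the construction to the negated rewards and negate the result. □

**Lemma 3** (Uniform deviation). *Let $Z,Z_1,\dots,Z_N$ be i.i.d., let $\mathcal F$ be a vector space of bounded functions of dimension at most $d$, and let $L>0$. With probability at least $1-2\cdot5^de^{-L}$,*

$$\mathcal E_{-\lambda}(f(Z))-\frac{9L}{\lambda N}\ \le\ \frac1N\sum_if(Z_i)\ \le\ \mathcal E_\lambda(f(Z))+\frac{9L}{\lambda N}$$

*for all $f\in\mathcal F$ and $\lambda>0$ such that $\lambda f(Z)$ lies in an interval of length $3/2$.*

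*Proof.* Centre the functions and identify those that agree almost surely. Let $\sigma(f)$ be the standard deviation of $f(Z)$, and define the norm

$$\|f\|=\sigma(f)\sqrt{2L/N}+\|f\|_\infty\frac{L}{3N}.$$

Write $\Delta(f)=\frac1N\sum_if(Z_i)$. For fixed $f$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that $|\Delta(f)|\le\|f\|$ with probability at least $1-2e^{-L}$.

The unit ball has a $1/2$-net of at most $5^d$ points. If the inequality holds on this net, the operator norm $\|\Delta\|$ satisfies $\|\Delta\|\le1+\|\Delta\|/2$, so it is at most $2$. For $f$ and $\lambda$ as in the statement, $\lambda\|f\|_\infty\le3/2$, and therefore

$$|\Delta(f)|\le2\sigma(f)\sqrt{\frac{2L}N}+\frac L{\lambda N}\le\frac{\lambda\sigma(f)^2}4+\frac{9L}{\lambda N}.$$

It remains to show that $\mathcal E_\lambda(\pm f(Z))\ge\lambda\sigma(f)^2/4$. The function $(e^z-1-z)/z^2$ is increasing and exceeds $0.32$ at $z=-3/2$. Thus $\mathbb Ee^{\pm\lambda f(Z)}\ge1+y$ with $y=0.32\lambda^2\sigma(f)^2$. The range condition gives $\lambda\sigma(f)\le3/4$, so $y\le0.18$. Hence $\log(1+y)\ge y/1.18\ge\lambda^2\sigma(f)^2/4$. □

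A *selection* $\mathbf u$ assigns a rule $\mathbf u(x)\in U_K(x)$ to each $x\in S$. It defines a policy $\pi_{\mathbf u}$, equal to $\pi_b$ outside $S$. It also defines an operator $\widehat T_{\mathbf u}$, whose fixed point we call $\widehat V^{\mathbf u}$.

**Lemma 4** (Evaluation error). *Let $\epsilon=\sqrt{HL/N}$, with $L$ and $\zeta$ as in (3). With probability at least $1-\delta$, for all $n$, all admissible $(S,K)$ with $\epsilon<1/6$, and all selections $\mathbf u$,*

$$|\widehat V^{\mathbf u}-V^{\pi_{\mathbf u}}|\le\zeta/2\quad\text{on }S.$$

*Proof.* Fix $S$ of size $k\ge1$ and use the tapes of Lemma 1. Every target $Y(V)$ lies in the span of the $k+1$ functions $R$ and $\Gamma\mathbf 1\{X=y\}$, $y\in S$. Apply Lemma 3 to this space, for each $x\in S$ and each of the $1+|\mathcal A|2^{|\mathcal A|-1}<|\mathcal A|2^{|\mathcal A|}$ rules. The total failure probability is at most

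$$|\mathcal X||\mathcal A|2^{|\mathcal A|}\cdot2\cdot5^{k+1}e^{-L}=\frac{\delta}{|\mathcal X|\binom{|\mathcal X|}k}.\tag{9}$$

Assume there is no failure. Take any $n$, $K$ and $\mathbf u$ as in the statement. Put $\lambda=3\epsilon/V_{max}$, and let $W^\pm$ be given by Lemma 2 for $\pi_{\mathbf u}$. Then $c<V_{max}/4$ and $\lambda(2V_{max}+c)<3/2$. For $x\in S$,

$$\begin{aligned}\widehat T_{\mathbf u}W^+(x)&\overset{(a)}\le\bar T_{\mathbf u}W^+(x)+\frac{5\kappa V_{max}}{2H}\\&\overset{(b)}\le\mathcal E_\lambda(Y(W^+))+\frac{9L}{\lambda N}+\frac{5\kappa V_{max}}{2H}\\&\overset{(c)}\le W^+(x)+\frac{9L}{\lambda N}+\frac{5\kappa V_{max}}{2H}.\end{aligned}$$

(a) An interruption after $\ell$ steps changes the target by $\gamma^\ell$ times the target of the remaining segment. By Lemma 2, the change is at most $\frac54\gamma^\ell V_{max}$. By admissibility, the mean lost weight for any rule in $U_K(x)$ is at most $2\kappa/H$.

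(b) This is Lemma 3. It holds for all $V$ at once, so $W^+$ may depend on the data.

(c) This is (8).

Now (6) and (7) give

$$\widehat V^{\mathbf u}-V^{\pi_{\mathbf u}}\le\lambda V_{max}^2+\frac{9HL}{\lambda N}+\frac52\kappa V_{max}=\Big(6\epsilon+\frac52\kappa\Big)V_{max}=\frac\zeta2.$$

The same argument with $W^-$ gives the opposite inequality.

The event that the conclusion fails for this $S$ is determined by the data alone. Its probability is therefore bounded by (9), however the data are generated. Summing (9) over the nonempty sets $S$ gives $\delta$. □

### B.3. Near optimality

**Lemma 5** (Rules suffice). *Every $\pi_{\mathbf u}$ belongs to $\Pi_{\le b}(K)$. Some selection $\mathbf u^*$, depending only on the MDP, $\pi_b$, $S$ and $K$, is optimal in $\Pi_{\le b}(K)$ from all states.*

*Proof.* A rule in $U_K(x)$ can raise only the probability of an action trusted at $x$. This proves the first claim.

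Conversely, let $\pi\in\Pi_{\le b}(K)$. If no action is trusted at $x$, then $\pi(\cdot|x)=\pi_b(\cdot|x)$. Otherwise, draw a rule $(I,a)$ as follows. Include each untrusted action $a'$ in $I$ with probability $\pi(a'|x)/\pi_b(a'|x)$, where $0/0=0$. Independently, draw a trusted $a$ with probability proportional to $\pi(a|x)$, or arbitrarily if these all vanish. The resulting action has law $\pi(\cdot|x)$.

So $\Pi_{\le b}(K)$ is induced by the stationary policies of the finite MDP whose actions are the rules, with only $*$ available outside $S$. A finite discounted MDP has a deterministic policy that is optimal from all states (Puterman, 1994). □

*Proof of Theorem 1.* If $S$ is empty, the class is $\{\pi_b\}$. If $\epsilon\ge1/6$, then $\zeta\ge2V_{max}$. In both cases there is nothing to prove.

Otherwise, let $\hat{\mathbf u}$ be the selection of Algorithm 2, and let $\pi^*=\pi_{\mathbf u^*}$. On the event of Lemma 4, we have on $S$

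$$V^{\pi^\odot}\ge\widehat V^{\hat{\mathbf u}}-\zeta/2\ge\widehat V^{\mathbf u^*}-\zeta/2\ge V^{\pi^*}-\zeta.$$

The middle inequality follows from (6), since $\widehat V^{\hat{\mathbf u}}=\widehat V\ge\widehat T_{\mathbf u^*}\widehat V$.

From $x\notin S$, both policies follow $\pi_b$ until they first reach some $X\in S$, with discount $\Gamma$. Hence

$$V^{\pi^*}(x)-V^{\pi^\odot}(x)=\mathbb E\big[\Gamma\,(V^{\pi^*}-V^{\pi^\odot})(X)\big]\le\zeta.\qquad\square$$

### B.4. Safe policy improvement

*Proof of Theorem 2.* The baseline belongs to $\Pi_{\le b}(K)$, so the claim follows from (2). □

## C. Proofs for limited adaptivity (Section 3.3)

### C.1. Near optimality

*Proof of Theorem 3.* Let $\epsilon=\sqrt{HL'/N}$ and $\lambda=\epsilon/V_{max}$. We may assume $\epsilon\le1/2$. Fix $(S,K)\in\mathfrak F$ and the tapes for $S$.

Let $\bar V$ be the fixed point of $\bar TV(x)=\max_{u\in U_K(x)}\bar T_uV(x)$. Whenever $(S,K)$ is admissible with $\kappa=0$, none of the excursions used is interrupted, so Algorithm 2 computes $\bar V$. Each $\bar V(x)$ is an average of returns of trajectories formed by concatenating full excursions. Hence $|\bar V|\le V_{max}$.

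For $x\in S$ and $v\in\mathbb R$, replace the $x$-coordinate of $\bar T$ by the constant $v$, and call the new fixed point $V^{x,v}$. It is independent of the tapes at $x$. Also $V^{x,\bar V(x)}=\bar V$, and contraction gives $\|V^{x,v}-V^{x,v'}\|_\infty\le|v-v'|$.

For a fixed bounded $f$, Markov's inequality applied to $e^{\lambda\sum_if(Z_i)}$ gives

$$\mathbb P\Big(\frac1N\sum_if(Z_i)>\mathcal E_\lambda(f(Z))+\frac{L'}{\lambda N}\Big)\le e^{-L'}.\tag{10}$$

Take a grid of $N$ points that covers $[-V_{max},V_{max}]$ with radius $V_{max}/N$. At each $x\in S$, apply (10) in two ways:

- to $Y(V^{x,v})$, for every grid point $v$ and every rule, conditionally on the tapes at the other states;
- to $-Y(W^-)$ under the rule $\mathbf u^*(x)$, where $W^-$ is the deterministic function that Lemma 2 associates with $\pi^*=\pi_{\mathbf u^*}$.

These are at most $|\mathcal X||\mathcal A|2^{|\mathcal A|}N$ applications, so the failure probability is at most $\delta/|\mathfrak F|$. Assume there is no failure.

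By the second application and (8), $\bar TW^-\ge W^--L'/(\lambda N)$. Then (6) and (7) give

$$\bar V\ge V^{\pi^*}-2\epsilon V_{max}.$$

Let $\mathcal TV(x)=\mathcal E_\lambda(Y(V))$, for a full excursion from $x$ under $\pi^\odot$. This is a monotone $\gamma$-contraction. Rounding $\bar V(x)$ to the grid in the first application gives

$$\bar V\le\mathcal T\bar V+\alpha,\qquad\alpha=\frac{L'}{\lambda N}+\frac{2V_{max}}N.$$

The function $W^+$ of $\pi^\odot$ satisfies $\mathcal TW^+\le W^+$. By (6), the fixed point of $\mathcal T$ lies between $\bar V-H\alpha$ and $W^+$. With (7) and $L'\ge1$, this yields

$$\bar V\le V^{\pi^\odot}+(2\epsilon+2\epsilon^2)V_{max}.$$

Thus $V^{\pi^*}-V^{\pi^\odot}\le5\epsilon V_{max}$ on $S$. This extends to $\mathcal X$ as in Theorem 1, and a union bound over $\mathfrak F$ proves the first claim.

For $\Pi_b(K)$, keep at $x$ only the rules $(I,a)$ in which $I$ is the set of all untrusted actions. If no action is trusted at $x$, keep $*$. Mixtures of these rules give exactly $\Pi_b(K)$. There are at most $|\mathcal A|$ rules per state, so the same proof uses (10) at most $2|\mathcal X||\mathcal A|N$ times. □

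### C.2. Independent baseline episodes

*Proof of Corollary 1.* Assign each episode to one of two parts by a fair coin. Let $K$ contain the pairs with count at least $2N$ in the first part, and let $S$ be the set of their states. Run Algorithm 2 on the second part, and return $\pi_b$ if $(S,K)$ is not admissible there.

Condition on the dataset. Consider a pair with total count $t\ge2N$ and count $t'$ in the first part. The squares of its counts per episode sum to at most $ht$. By Hoeffding's inequality,

$$\mathbb P(|t'-t/2|>t/6)\le2e^{-t/(18h)}\le\frac\delta{|\mathcal X||\mathcal A|}.$$

Outside these events, $t\ge6N$ implies $t'\ge2N$, and $t'\ge2N$ implies $t-t'\ge N$. So $K$ contains every pair with total count at least $6N$. Moreover $(S,K)$ is admissible for the second part, where no excursion is interrupted.

Given the coins and the first part, $(S,K)$ is fixed and the second part consists of fresh episodes. Theorem 3 therefore applies with $|\mathfrak F|=1$. □

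## D. Proof of the lower bounds (Section 4)

Set $\eta=121\zeta/V_{max}\le1/3$ and $\bar w=\gamma/(1+\gamma)\ge1/3$. Surplus states are unreachable. We use the inequalities of Bretagnolle–Huber, Fano and Pinsker (Tsybakov, 2009), together with

$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\eta}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1-\eta}2\big)\Big)=\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2.\tag{11}$$

### D.1. A family of MDPs and behaviours

In Sections D.1 to D.3, rewards are in units of $V_{max}/5$. The states are $x_0$ and $2m$ *leaves* $y=(j,\sigma)$, with $j\le m$ and $\sigma=\pm1$. The parameters are $s\in\{\pm1\}^m$ and one sign $\xi_y$ per leaf. The baseline always plays $a_0$, and surplus actions copy $a_0$.

At $x_0$:

- $a_0$ ends the episode with reward $0$.
- $a_1$ gives reward $0$ and stays at $x_0$ with probability $\gamma$. Otherwise it moves to a leaf drawn from $q_{(j,\sigma)}=(1+\eta\sigma s_j)/(2m)$.
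- $a_2$ gives reward $-1$ and moves to a uniform leaf.

At a leaf $y$, every action ends the episode. With $\beta=1+3\eta/4$, the actions $a_0,a_1,a_2$ give $-\beta$, $-\beta+2\xi_y$ and $-\beta-2\xi_y$. All returns lie in $[-5,5]$.

The behaviour has three phases.

1. It runs $N$ baseline episodes.
2. It plays $a_1$ at $x_0$ and $a_0$ at the leaves. It stops after a number $\tau$ of plays of $a_1$ and chooses a guess $\hat s\in\{\pm1\}^m$. Both $\tau$ and $\hat s$ are specified below.
3. It plays $a_2$ at $x_0$. At each *explored* leaf $(j,\hat s_j)$, it brings the counts of $a_0$, $a_1$ and $a_2$ up to $N$, in that order. At all other leaf visits it plays $a_0$. It stops when these counts are reached.

This behaviour is cautious and its episodes are complete. Only phase 2 carries information about $s$.

Draw the $\xi_y$ independently and uniformly. For the algorithm's output $\pi$, put $\theta=\pi(a_1|x_0)$ and

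$$w=\frac{\theta\gamma(1-\gamma)}{1-\theta\gamma^2}\in[0,\bar w].$$

This is the discounted probability of reaching a leaf through $a_1$. Say that the algorithm *errs* if $\tau\ge N$ and either

- (i) $s=\hat s$ and $w\le\bar w/2$, or
- (ii) $\langle s,\hat s\rangle\le m/2$ and $w>\bar w/2$.

**Lemma 6.** *Under the hypothesis of part 1 of Theorem 4, for every $s$ the algorithm errs with probability at most $2\delta$.*

*Proof.* Leaf rewards are at most $1$, so leaving $x_0$ by any action other than $a_1$ contributes at most $0$. The explored leaves have total mass $\frac12+\frac{\eta}{2m}\langle s,\hat s\rangle$ under $q$, and value at most $2-\beta$. Therefore $\rho(\pi)\le w(g+Z)$, where

$$g=\eta\Big(\frac{\langle s,\hat s\rangle}m-\frac34\Big),\qquad Z=2\sum_{y\text{ unexplored}}q_y\,\xi_y\big(\pi(a_1|y)-\pi(a_2|y)\big).$$

Given $s$, the data and $\pi$, the unexplored signs are still independent and uniform. So $Z\le0$ with conditional probability at least $1/2$. Suppose that this happens and that the algorithm errs.

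In case (i), $g=\eta/4$. Since $\tau\ge N$, the class $\Pi_b$ contains the policy that plays $a_1$ at $x_0$, the best action at explored leaves, and $a_0$ elsewhere. Its performance is $\bar wg$, whereas $\rho(\pi)\le\bar wg/2$.

In case (ii), $g\le-\eta/4$, so $\rho(\pi)\le-\bar w\eta/8$, whereas $\rho(\pi_b)=0$.

In both cases the shortfall is at least $\eta/24$ units, that is, $\eta V_{max}/120>\zeta$. Such a shortfall has probability at most $\delta$. □

### D.2. The confidence term

Take $m=1$, $\tau=N$ and $\hat s=1$. Let $\mathbb P_\pm$ be the joint law of the data and the output when $s=\pm1$. By (11), $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le3N\eta^2/H$. Lemma 6 and the Bretagnolle–Huber inequality give

$$4\delta\ \ge\ \mathbb P_+(w\le\bar w/2)+\mathbb P_-(w>\bar w/2)\ \ge\ \tfrac12e^{-3N\eta^2/H}.$$

For $\delta\le1/16$ we have $\log\frac1{8\delta}\ge\frac14\log\frac1\delta$. Hence

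$$N\ge\frac{H\log(1/\delta)}{12\eta^2}.\tag{12}$$

In particular, $N\ge2$.

### D.3. The state term

Let $m=\lfloor(|\mathcal X|-1)/2\rfloor$ and suppose $m\ge67$. We show that

$$N>\frac{Hm}{96\eta^2}.\tag{13}$$

Assume the contrary. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$ has inner product above $m/2$ with a given sign vector. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{m/8}$ sign vectors whose pairwise inner products are at most $m/2$. Draw $s$ uniformly from $\mathcal C$.

In phase 2, the behaviour tracks the posterior on $\mathcal C$. Let $\tau$ be the first time at which some vector has posterior probability at least $1/3$, and let $\hat s$ be such a vector. The time $\tau$ is almost surely finite, because distinct vectors give distinct outcome laws. This behaviour is the same for all $s$ and $\xi$, so telling it to the algorithm reveals nothing.

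The prior probabilities are below $1/3$, and one observation multiplies a posterior probability by at most $(1+\eta)/(1-\eta)\le2$. Therefore

$$\tfrac13\le\mathbb P(s=\hat s\mid\text{data})\le\tfrac23.\tag{14}$$

View the outcomes of $a_1$ at $x_0$ as an infinite sequence, i.i.d. given $s$. One outcome has $\chi^2$-divergence $\eta^2/H$ from the law with $\eta=0$, and this bounds its KL-divergence. The first $N$ outcomes thus have mutual information at most $N\eta^2/H\le m/96$ with $s$. On $\{\tau\le N\}$ they determine $\hat s$. By (14) and Fano's inequality,

$$\tfrac13\,\mathbb P(\tau\le N)\le\mathbb P(\tau\le N,\ s=\hat s)\le\frac{m/96+\log2}{m/8}\le\frac16.$$

So $\tau>N$ with probability at least $1/2$.

Condition on such data and on the output, which fixes $w$. By (14), each of the events $s=\hat s$ and $s\ne\hat s$ has probability at least $1/3$. The second implies $\langle s,\hat s\rangle\le m/2$. Whatever the value of $w$, the algorithm errs with conditional probability at least $1/3$. It thus errs with probability at least $1/6>2\delta$, contradicting Lemma 6. This proves (13).

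If $m<67$, then $|\mathcal X|$ is bounded by a constant and (12) suffices. Together, (12) and (13) prove part 1 of Theorem 4.

### D.4. The action term

The hypothesis of part 2 implies that of part 1, since $\Pi_b\subseteq\Pi_{\le b}$. So (12) and (13) still apply, and $N\ge2$. Let now $m=|\mathcal A|-1$. If $m<16$, part 1 suffices. Otherwise we show that

$$N>\frac{Hm}{96\eta^2}.\tag{15}$$

Assume the contrary. Use $x_0$ and two leaves, at which every action ends the episode with reward $V_{max}$ and $-V_{max}$ respectively. At $x_0$, every action $a_j$, $0\le j\le m$, gives reward $0$ and stays with probability $\gamma$. Given that it leaves, it reaches the positive leaf with probability $(1+\eta s_j)/2$. Here $s_0=0$, and $s_1,\dots,s_m$ are independent uniform signs. Then

$$\rho(\pi)=\bar w\eta V_{max}\sum_j\pi(a_j|x_0)s_j.$$

The baseline is uniform on $a_1,\dots,a_m$. The behaviour follows it, except that it plays $a_0$ at $x_0$ after the first $N$ visits there. It stops at the end of the episode in which $(x_0,a_0)$ reaches count $N$. All the pairs $(x_0,a_j)$ with $j\ge1$ are bootstrapped, except with probability $m^{1-N}\le1/16$.

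For the output $\pi$, put

$$t_j=\min\{1,\,m\,\pi(a_j|x_0)\},\qquad F=\frac1m\sum_{j=1}^m\big|t_j-\mathbf 1\{s_j=1\}\big|\in[0,1].$$

When these pairs are all bootstrapped and $\pi\in\Pi_{\le b}$, the shortfall of $\pi$ in $\Pi_{\le b}$ is exactly $\bar w\eta V_{max}F$.

Only the first $N$ visits to $x_0$ carry information about $s$. By (11), flipping $s_j$ changes the law of the data by KL-divergence at most $3N\eta^2/(Hm)\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. Each term of the average $F$ therefore has mean at least $(1-1/8)/2=7/16$. Since $F\le1$, this gives $\mathbb P(F\ge1/4)\ge1/4$.

With probability at least $1/4-1/16>\delta$, the output thus either lies outside $\Pi_{\le b}$ or has shortfall at least $\eta V_{max}/12>\zeta$. This contradiction proves (15). Combining it with part 1 proves part 2 of Theorem 4. □
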